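\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent{\sc Step #1.}}

\begin{document}
\allowdisplaybreaks

\title{\bfseries Sharp Sample Size Exponents for the Copula\\ of Positive Compound Poisson Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a $d$-dimensional compound Poisson process with drift, $d\ge2$. Its intensity is $\Lambda$, and its jumps are positive, with continuous margins and copula $C$. We determine how many low frequency observations $X_1,\dots,X_n$ are needed to estimate $C(u)$, in the worst case over the margins, as $\Lambda\to\infty$. For every $u\in(0,1)^d$, and locally around every copula, the threshold is $n=\exp\{(\kappa+o(1))\Lambda\}$ with
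\[
\kappa=1+3\,C(u)\quad\text{for known margins},\qquad\kappa=1+3\max_ju_j\quad\text{for unknown margins}.
\]
Above the threshold a minimum distance estimator is uniformly consistent, and below it no estimator is. Over a neighbourhood of radius $1/\Lambda$, the minimax risk is $\min\{1,e^{\kappa\Lambda/2}n^{-1/2}\}$ up to powers of $\Lambda$. Thus not knowing the margins multiplies the required sample size by an exponential factor whenever $C(u)<\max_ju_j$.

For the whole copula in supremum norm, and for a bivariate L\'evy copula at a fixed point, the exponent is $4$. For fixed $\Lambda$, the upper bound improves the rate $(\log n)^{10}/\sqrt n$ of Palmes \cite{Pal} to $1/\sqrt n$. The lower bounds for $C$ hold even under the regularity assumptions of that paper.
\end{abstract}

\noindent{\bf Keywords:} copula, L\'evy copula, decompounding, low frequency data, minimax lower bound, unknown margins

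\medskip
\noindent{\bf MSC 2020 Classification:} 62G20, 62H05, 62C20, 60G51

\section{Introduction}

Let $d\ge2$, and let $(X_t)_{t\ge0}$ be a compound Poisson process with drift $\alpha\in\R^d$, intensity $\Lambda$ and jump distribution $F$ on $(0,\infty)^d$. The path is observed only at the times $t=1,\dots,n$, and the target is the dependence between the coordinates of a jump. Observing at spacing $\Delta$ amounts to replacing $\Lambda$ by $\Lambda\Delta$, so $\Lambda$ should be read as the expected number of jumps hidden in one increment. We ask how large $n$ has to be as a function of this number.

\subsection{The jump copula and the role of its margins}

If the margins $F_1,\dots,F_d$ are continuous, there is a unique copula $C_F$ with
\[
F([0,x])=C_F(F_1(x_1),\dots,F_d(x_d)),\qquad x\in\R_+^d,
\]
see Nelsen \cite{Nel}. For $d=2$, the L\'evy copula of $\Lambda F$ in the sense of Kallsen and Tankov \cite{KalTan} is
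\begin{equation}\label{levycop}
\mathfrak C(x,y)=x+y-\Lambda+\Lambda\,C_F(1-x/\Lambda,\,1-y/\Lambda),\qquad0<x,y<\Lambda.
\end{equation}
A copula is invariant under strictly increasing transformations of the coordinates. If the jumps were observed directly, $C_F$ could therefore be estimated at the root-$n$ rate whatever the margins are, and knowing the margins would not improve this rate. Sums of jumps do not share the invariance. This raises two questions: how hard can the margins make the problem, and what is it worth to know them?

Our starting point is Palmes \cite[Theorem 4.7]{Pal}. For $d=2$ and known $\Lambda$, he estimates $C_F$ on compact subsets of $(0,1)^2$ with error $O_P((\log n)^{10}/\sqrt n)$. He assumes more than eight moments, a Fourier decay condition and differentiable margins, and he does not track the dependence on $F$ or $\Lambda$. B\"ucher and Vetter \cite{BucVet} treat L\'evy copulas at high frequency, and Steffen \cite{Ste} treats multivariate L\'evy densities. In dimension one and at fixed intensity, limit theorems for the jump distribution are due to Buchmann and Gr\"ubel \cite{BucGru}, Nickl and Rei\ss\ \cite{NicRei} and Coca \cite{Coc}, and information bounds to Trabs \cite{Tra}.

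The closest work with many jumps per increment is also univariate. Duval \cite{Duv} shows that consistent estimation fails when the spacing grows like a power of the observation horizon. Duval and Kappus \cite{DuvKap} bound the $L^2$ risk of a jump density estimator when $\Lambda<\frac14\log(n\Lambda)$. So the number $4$ already appears there in an upper bound. It comes from the bound $e^{-2\Lambda}$ for the modulus of the characteristic function, which is also Lemma 4.4 of \cite{Pal}. We are not aware of earlier results in which the threshold depends on the point $u$, on the copula or on the knowledge of the margins.

\subsection{Organization and results}

Let $J\subseteq\{1,\dots,d\}$ be the set of coordinates whose margins are unknown. Everything is governed by the exponent
\begin{equation}\label{kappa}
\kappa_J(C,u)=\begin{cases}1+3\,C(u),&J=\emptyset,\\1+3\max_{j\in J}u_j,&J\ne\emptyset.\end{cases}
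\end{equation}

\textit{Section \ref{sec:pre}} contains two inequalities for convolution exponentials, one for each direction of the argument.

In \textit{Section \ref{sec:up}} we construct one estimator $\widehat C_n$ for all $u$. It uses neither $\Lambda$ nor $\alpha$. Theorem \ref{thm:up} states that, for positive jumps with continuous margins,
\[
\E\sup_{u\in[0,1]^d}e^{-\kappa_J(C_F,u)\Lambda/2}\,|\widehat C_n(u)-C_F(u)|\le A\,\frac{\Lambda^2+\Lambda^{-1}}{\sqrt n},
\]
where $A$ depends only on $d$.

\textit{Section \ref{sec:low}} contains the main result, Theorem \ref{thm:low}. It shows that the exponent cannot be lowered at any interior point $u$, near any copula, for any $J$, even if $\Lambda$ and $\alpha$ are known. The construction explains the form $1+3p=(1-p)+4p$ of the exponent. A fraction $1-p$ of the jumps is so large that one of them makes an increment useless, which costs a factor $e^{(1-p)\Lambda}$ in sample size. Almost all remaining jumps are nearly equal to one fixed vector. Their Poisson count damps a perturbation of alternating sign by $e^{-2p\Lambda}$, which costs a further factor $e^{4p\Lambda}$. With known margins, $p$ can be pushed up to $C(u)$. If the $j$th margin is unknown, its quantile can be moved instead, and $p$ can be pushed up to $u_j$.

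In \textit{Section \ref{sec:thr}} we combine the two bounds. Suppose that $\Lambda\to\infty$ and $\log n/\Lambda\to1+3p$. Up to the boundaries, the copula can then be estimated locally uniformly exactly on
\[
\{u:C(u)<p\}\quad\text{if the margins are known},\qquad\{u:\max_ju_j<p\}\quad\text{if they are not}.
\]
For example, near the bivariate independence copula and at $u=(\frac12,\frac12)$, the two thresholds are $n=e^{7\Lambda/4}$ and $n=e^{5\Lambda/2}$ on the exponential scale. For the whole copula, and for the L\'evy copula \eqref{levycop} at a fixed point, the threshold is $e^{4\Lambda}$. We also deduce that the L\'evy copula of an infinite activity subordinator cannot be estimated consistently, uniformly over the margins.

The results have the following limits. The powers of $\Lambda$ in the two bounds do not match, and the critical case $\log n/\Lambda\to\kappa$ is not decided. The least favourable margins depend on $n$ and $\Lambda$, so the lower bounds make no claim about a single fixed $F$. The estimator is not an efficient algorithm. Jumps of both signs are not treated.

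\subsection{Notation}

Measures are finite and real. Inequalities between vectors are coordinatewise.

\medskip
\begin{tabular}{ll}
$\cF$ & distributions on $(0,\infty)^d$ with continuous margins\\
$\mu[t]$ & $\mu(\{x\in\R_+^d:x\le t\})$ for $t\in[0,\infty]^d$\\
$\|\mu\|_t$, $\|\mu\|_\infty$ & $\sup_{s\le t}|\mu[s]|$ and $\sup_s|\mu[s]|$\\
$\|\mu\|_{TV}$ & total mass of the variation of $\mu$\\
$\mu|_t$ & restriction of $\mu$ to the box $[0,t]$\\
$\exp(\mu)$ & $\sum_{k\ge0}\mu^{*k}/k!$\\
$\CP(\nu)$, $P_{\Lambda,F}$ & $e^{-\nu(\R^d)}\exp(\nu)$ and $\CP(\Lambda F)$\\
$H^2(P,Q)$ & $\int(\sqrt{dP}-\sqrt{dQ})^2$ for nonnegative measures $P,Q$\\
$D(P,Q)$ & $\sup_t|\sqrt{P[t]}-\sqrt{Q[t]}|$ for distributions on $\R_+^d$\\
$e_j$, $\one$ & the $j$th unit vector and $(1,\dots,1)$\\
$A$, $c$ & positive constants that depend only on $d$ and may change
\end{tabular}

\medskip\noindent
We identify a copula with its measure. The vectors $X_i-X_{i-1}-\alpha$ are independent with law $P_{\Lambda,F}$.

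\section{Preliminaries on convolution exponentials}\label{sec:pre}

If a sum of vectors in $\R_+^d$ lies in $[0,t]$, then so does each summand. Hence, for signed measures on $\R_+^d$, the restriction $\exp(\mu)|_t$ depends only on $\mu|_t$, and
\begin{equation}\label{module}
\|\mu*\rho\|_t\le\|\mu|_t\|_{TV}\,\|\rho\|_t.
\end{equation}
The first lemma says that taking a convolution logarithm costs only a polynomial factor. Its first step uses the classical identity behind the recursion of Panjer \cite{Pan}.

\begin{lem}\label{lem:log}
Let $t\in(0,\infty)^d$ and $M\ge1$. Let $\mu$ be a signed measure on $\R_+^d$ with $\|\mu|_t\|_{TV}\le M$. Then
\[
\|\mu\|_t\le A\,M\log(eM)\,\|\exp(\mu)-\delta_0\|_t.
\]
\end{lem}

\begin{proof}
We may assume $\mu=\mu|_t$. Put
\[
\Gamma=\exp(\mu)-\delta_0,\qquad\gamma=\|\Gamma\|_t,\qquad m=\|\mu\|_t=\|\mu\|_\infty\le M.
\]
The claim is trivial if $\gamma\ge1/4$, so let $\gamma<1/4$. We first show that $\mu[s]$ varies slowly in the logarithms of the coordinates of $s$. Then we bound an average of its values.

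\step{1} Multiplication by $x_j$ is a derivation for the convolution product. Hence $x_j\Gamma=(x_j\mu)*\exp(\mu)$, that is,
\[
x_j\mu=x_j\Gamma-(x_j\mu)*\Gamma.
\]
Let $s\le t$, and let $s^{(r)}$ be $s$ with its $j$th coordinate replaced by $r$. Fubini's theorem gives $(x_j\Gamma)[s]=s_j\Gamma[s]-\int_0^{s_j}\Gamma[s^{(r)}]\,dr$. Together with \eqref{module}, this yields
\[
|(x_j\mu)[s]|\le2s_j\gamma+s_jM\gamma\le3M\gamma s_j.
\]
Write $g(r)=(x_j\mu)[s^{(r)}]$. For $0<r<r'\le t_j$, integration by parts gives
\[
\mu[s^{(r')}]-\mu[s^{(r)}]=\int_{(r,r']}\frac{dg(x)}x=\frac{g(r')}{r'}-\frac{g(r)}r+\int_r^{r'}\frac{g(x)}{x^2}\,dx.
\]
The modulus of this is at most $3M\gamma(2+\log(r'/r))$. Changing one coordinate at a time and using $\mu[s]=\mu[s\wedge t]$, we obtain
\begin{equation}\label{slow}
|\mu[s]-\mu[s']|\le3M\gamma\sum_{j=1}^d\bigl(2+|\log(s_j/s_j')|\bigr),\qquad s,s'\in(0,\infty)^d.
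\end{equation}

\step{2} Fix $s\le t$ with positive coordinates, and put $L=M+\log(4dM)$. Let $\xi_1,\dots,\xi_d$ be independent standard exponential variables, and let $S=(s_j\xi_j/L)_{j\le d}$. For every signed measure $\rho$ on $\R_+^d$,
\[
\mathcal L\rho:=\E\,\rho[S]=\int e^{-L\sum_jx_j/s_j}\,\rho(dx).
\]
Therefore $\mathcal L\Gamma=e^{\mathcal L\mu}-1$, and $\mathcal L\mu$ is real. From $\Gamma=\mu*\sum_{k\ge1}\mu^{*(k-1)}/k!$ we get $\|\Gamma\|_\infty\le e^Mm$. Since $\PP(S\not\le s)\le de^{-L}$,
\[
|\mathcal L\Gamma|\le\gamma+de^{M-L}m=\gamma+\frac m{4M}\le\frac12.
\]
It follows that $|\mathcal L\mu|=|\log(1+\mathcal L\Gamma)|\le2\gamma+m/2$. By \eqref{slow} and $\E|\log\xi_1|\le2$,
\[
|\mu[s]|\le2\gamma+\frac m2+3dM\gamma(4+\log L).
\]
By right continuity, the supremum of the left side over our $s$ is $m$. Subtracting $m/2$ finishes the proof.
\end{proof}

For the lower bounds we use standard properties of the Hellinger distance, cf.\ Tsybakov \cite[Chapter 2]{Tsy}. It is a metric, and it does not increase when both arguments are convolved with the same probability measure. Its square is homogeneous of degree one and satisfies
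\[
H^2(P+P',Q+Q')\le H^2(P,Q)+H^2(P',Q'),\qquad H^2(P,Q)\le\|P-Q\|_{TV}.
\]
Le Cam's two point bound takes the following form. If $P_\pm$ are distributions with $nH^2(P_+,P_-)\le1/4$, and $|\vartheta_+-\vartheta_-|\ge2\delta$, then every estimator $T$ satisfies
\begin{equation}\label{lecam}
\max_\pm P_\pm^{\otimes n}(|T-\vartheta_\pm|\ge\delta)\ge\frac14.
\end{equation}

The second lemma reduces the comparison of two compound Poisson laws to a single perturbed jump.

\begin{lem}\label{lem:one}
Let $\nu_0$ and $\rho$ be nonnegative measures, where $\rho$ has mass $\beta>0$. Let $\mu$ have total mass zero and satisfy $-\rho\le\mu\le\rho$. With $S=\CP(\nu_0)$,
\[
H^2\bigl(\CP(\nu_0+\rho+\mu),\CP(\nu_0+\rho-\mu)\bigr)\le(1+\beta)\,H^2\bigl(S*(\rho+\mu),S*(\rho-\mu)\bigr).
\]
\end{lem}

\begin{proof}
Put $B_\pm=(\rho\pm\mu)/\beta$. The two laws are $\sum_ke^{-\beta}\frac{\beta^k}{k!}S*B_\pm^{*k}$. Exchanging one factor at a time gives
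\[
H(S*B_+^{*k},S*B_-^{*k})\le k\,H(S*B_+,S*B_-).
\]
By subadditivity, the left side of the claim is at most $(\beta+\beta^2)H^2(S*B_+,S*B_-)$. By homogeneity, this equals the right side.
\end{proof}

\section{The upper bound}\label{sec:up}

\subsection{The assumptions and the estimator}

\begin{assum}\label{ass}
We have $\Lambda>0$, $\alpha\in\R^d$ and $F\in\cF$. The margins $F_j$ with $j\notin J$ are known.
\end{assum}

Let $\widehat\alpha$ be the coordinatewise minimum of the $n$ increments, and let $\widehat P_n$ be the empirical law of the vectors $X_i-X_{i-1}-\widehat\alpha$. As in Neumann and Rei\ss\ \cite{NeuRei}, we fit an infinitely divisible law by minimum distance. Our distance is $D$. The square root in its definition makes the fit more accurate on boxes of small probability.

Consider all pairs $(\Lambda',F')\in(0,\infty)\times\cF$ for which $F'$ has the known margins. With $\mu=\Lambda'F'-\Lambda F-(\Lambda'-\Lambda)\delta_0$, we have
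\begin{equation}\label{forward}
P_{\Lambda',F'}-P_{\Lambda,F}=\mu*\int_0^1\CP\bigl((1-s)\Lambda F+s\Lambda'F'\bigr)\,ds,
\end{equation}
and hence $D^2(P_{\Lambda',F'},P_{\Lambda,F})\le\|\mu\|_\infty$. The continuous functions on $[0,\infty]^d$ form a separable space, so our pairs contain a sequence whose laws are $D$-dense. Let $(\widehat\Lambda,\widehat F)$ be the first member of this sequence for which $D(\widehat P_n,P_{\widehat\Lambda,\widehat F})$ is within $n^{-1/2}$ of the infimum. This choice is measurable. Set $\widehat C_n=C_{\widehat F}$. The triangle inequality gives
\begin{equation}\label{fit}
D(P_{\widehat\Lambda,\widehat F},P_{\Lambda,F})\le2D(\widehat P_n,P_{\Lambda,F})+n^{-1/2}.
\end{equation}
The following empirical process bound is proved in the appendix.

\begin{lem}\label{lem:emp}
Let $P$ be a distribution on $\R_+^d$ with $P(\{0\})\ge e^{-\Lambda}$. Let $P_n$ be the empirical law of $n\ge e^\Lambda$ independent draws from $P$. Then $\E D(P_n,P)\le A(1+\Lambda)^{3/2}n^{-1/2}$.
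\end{lem}

\subsection{Recovering the jump distribution}

Put $\ell(\Lambda)=(1+\Lambda^{-1})\log(e+\Lambda)$.

\begin{prop}\label{prop:stab}
For $\Lambda,\Lambda'>0$, $F,F'\in\cF$ and $t\in(0,\infty]^d$,
\[
|F'[t]-F[t]|\le A\,\ell(\Lambda)\,e^{(1+3F[t])\Lambda/2}\,D(P_{\Lambda',F'},P_{\Lambda,F}).
\]
\end{prop}

\begin{proof}
By a passage to the limit we may take $t$ finite. Write $P=P_{\Lambda,F}$, $P'=P_{\Lambda',F'}$, $D=D(P',P)$ and $p=F[t]$. We may assume $D\le e^{-\Lambda/2}/4$, since otherwise the claim is trivial. The atoms at the origin satisfy $|e^{-\Lambda'/2}-e^{-\Lambda/2}|\le D$, so
\begin{equation}\label{intens}
|\Lambda'-\Lambda|\le3De^{\Lambda/2}\le1.
\end{equation}
A sum of jumps can lie in $[0,t]$ only if no jump falls outside this box. Thus $P[t]\le e^{-(1-p)\Lambda}$, and
\[
\|P'-P\|_t\le D\bigl(2\sqrt{P[t]}+D\bigr)\le3De^{-(1-p)\Lambda/2}.
\]
The convolution inverse of $P$ is $P^{-1}=e^\Lambda\exp(-\Lambda F)$. Its restriction to $[0,t]$ depends only on $F|_t$ and has total variation at most $e^{(1+p)\Lambda}$. The measure $\mu$ from \eqref{forward} satisfies $\exp(\mu)-\delta_0=P^{-1}*(P'-P)$. Hence \eqref{module} gives
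\[
\|\exp(\mu)-\delta_0\|_t\le3De^{(1+3p)\Lambda/2}.
\]
Now apply Lemma \ref{lem:log} with $M=2\Lambda+2$. The claim follows from \eqref{intens} and
\[
\Lambda(F'[t]-F[t])=\mu[t]+(\Lambda'-\Lambda)(1-F'[t]).\qedhere
\]
\end{proof}

\subsection{Passing to the copula}

Let $F,F'\in\cF$ and $u\in(0,1)^d$, and choose $q_j$ with $F_j(q_j)=u_j$. Then $C_F(u)=F[q]$ and $F'[q]=C_{F'}(F_1'(q_1),\dots,F_d'(q_d))$. A copula is $1$-Lipschitz in each argument, so
\begin{equation}\label{transfer}
|C_{F'}(u)-C_F(u)|\le|F'[q]-F[q]|+\sum_{j=1}^d|F_j'(q_j)-F_j(q_j)|.
\end{equation}

\begin{theorem}\label{thm:up}
Under Assumptions \ref{ass}, for every $n\ge1$,
\[
\E\sup_{u\in[0,1]^d}e^{-\kappa_J(C_F,u)\Lambda/2}\,|\widehat C_n(u)-C_F(u)|\le A\,\frac{\Lambda^2+\Lambda^{-1}}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Denote the supremum by $\Xi$. By continuity it may be taken over $(0,1)^d$. We always have $\Xi\le e^{-\Lambda/2}$, which settles the case $n<e^\Lambda$. So let $n\ge e^\Lambda$.

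Apply \eqref{transfer} with $F'=\widehat F$. The summands with $j\notin J$ vanish. Bound the first term by Proposition \ref{prop:stab} at $t=q$, where $F[t]=C_F(u)$. For $j\in J$, use the same proposition with $t_j=q_j$ and $t_i=\infty$ for $i\ne j$, where $F[t]=u_j$. Since $C_F(u)\le u_j$ for all $j$, we get
\[
\Xi\le A\,\ell(\Lambda)\,D(P_{\widehat\Lambda,\widehat F},P_{\Lambda,F}).
\]
If at least one increment contains no jump, then $\widehat\alpha=\alpha$, and $\widehat P_n$ is the empirical law of a sample from $P_{\Lambda,F}$. By \eqref{fit} and Lemma \ref{lem:emp}, this event contributes at most $A\ell(\Lambda)(1+\Lambda)^{3/2}n^{-1/2}$ to $\E\Xi$. Its complement has probability at most $\exp(-ne^{-\Lambda})\le(e^\Lambda/n)^{1/2}$ and contributes at most $n^{-1/2}$. Finally, $\ell(\Lambda)(1+\Lambda)^{3/2}\le A(\Lambda^2+\Lambda^{-1})$.
\end{proof}

\section{The lower bound}\label{sec:low}

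Lower bounds in deconvolution place a perturbation at frequencies where the characteristic function of the noise is small, see Fan \cite{Fan} and Neumann and Rei\ss\ \cite{NeuRei}. Here the noise consists of the other jumps, and the copula is prescribed. We therefore have to produce the noise through the choice of the margins alone.

\subsection{The least favourable margins}

Let $\pi^\lambda$ be the Poisson probability sequence with mean $\lambda$. The following lemma, proved in the appendix, provides a sequence that has a large partial sum but is almost annihilated by convolution with $\pi^\lambda$.

\begin{lem}\label{lem:seq}
Let $\Lambda\ge1$ and $0<\eta\le1$. There are an integer $N\ge1$ and real numbers $a_k$, $-N<k\le N$, with
\[
\sum_ka_k=0,\qquad\sum_{k\le0}a_k=\frac\eta{2\pi},\qquad\sum_k|a_k|\le2,\qquad|a_{1-k}|=|a_k|,
\]
for which the following holds. Put $p_k=|a_k|+1/N$ for $-N<k\le N$, and extend $a$ and $p$ by zero. Then, with $0/0=0$,
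\[
\sum_{k\in\mathbb Z}\frac{(\pi^\lambda*a)_k^2}{(\pi^\lambda*p)_k}\le270\,\Lambda\eta^{-2}e^{-4\lambda(1-\eta^2)},\qquad0\le\lambda\le\Lambda.
\]
\end{lem}

Fix $\Lambda\ge1$ and $\eta,\theta\in(0,1]$. Let $G$ be an absolutely continuous copula whose density is at least $b>0$ on a cube
\[
Q=\prod_{j=1}^d(z_j-\epsilon,z_j+\epsilon)\subseteq(0,1)^d.
\]
Put $W=\sum_{k\le0}p_k=\sum_{k\ge1}p_k$, so that $1\le W\le2$. Cut $(z_1-\epsilon,z_1+\epsilon)$ into consecutive intervals $I_k$, $-N<k\le N$, of lengths $\epsilon p_k/W$. The point $z_1$ separates $I_0$ from $I_1$. Let $h_1=a_k/p_k$ on $I_k$, and $h_1=0$ elsewhere. Then
\begin{equation}\label{h1}
|h_1|\le1,\qquad\int h_1=0,\qquad\int_0^{z_1}h_1\ge\frac{\epsilon\eta}{4\pi}.
\end{equation}
For $j\ge2$, let $h_j$ be a function with values $\pm1$ almost everywhere on $(z_j-\epsilon,z_j+\epsilon)$ and zero elsewhere. We require $\int h_j=0$ unless $z_j+\epsilon=1$. Define two probability measures on $(0,1)^d$ by
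\[
G_\pm(dv)=G(dv)\pm\frac{\theta b}2\,h(v)\,dv,\qquad h(v)=\prod_{j=1}^dh_j(v_j).
\]

\begin{prop}\label{prop:hide}
There are bounded, strictly increasing, piecewise affine maps $\Phi_j:(0,1)\to(0,\infty)$ with $\Phi_j(z_j)>1$ such that the images $F_\pm$ of $G_\pm$ under $\Phi(v)=(\Phi_j(v_j))_{j\le d}$ satisfy
\[
H(P_{\Lambda,F_+},P_{\Lambda,F_-})<12\,\theta\,\Lambda^{3/2}\eta^{-1}\exp\Bigl\{-\frac\Lambda2\bigl(1+3G[z]-5d\epsilon-4\eta^2\bigr)\Bigr\}.
\]
The laws $F_\pm$ are absolutely continuous and have the same copulas as $G_\pm$.
\end{prop}

\begin{proof}
The last sentence follows from the stated properties of the $\Phi_j$. We define these maps in the first step, remove the large jumps in the second, and evaluate what remains in the third.

\step{1} Let $0<\sigma<1$ and $L>1$. The maps act on three scales.
\begin{itemize}
\item For $v\le z_j-\epsilon$, put $\Phi_1(v)=1+\sigma v$, and $\Phi_j(v)=\sigma v$ if $j\ge2$.
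\item Let $\Phi_1$ map each $I_k$ affinely and increasingly onto the unit interval starting at $k+N+1$. For $j\ge2$, let $\Phi_j$ map $(z_j-\epsilon,z_j+\epsilon)$ affinely and increasingly onto $(1,2)$.
\item For $v\ge z_j+\epsilon$, put $\Phi_j(v)=2N+2+Lv$.
\end{itemize}
Let $\rho$ and $\mu$ be the images under $\Phi$ of $\Lambda b\,1_Q(v)\,dv$ and $\frac12\Lambda\theta b\,h(v)\,dv$. They are absolutely continuous and do not depend on $\sigma$ or $L$. The mass of $\rho$ is $\beta=\Lambda b(2\epsilon)^d\le\Lambda$.

Let $\nu_{\rm s}$ be the image of the restriction of $\Lambda G$ to $[0,z-\epsilon\one]$. Let $\nu_{\rm b}$ be the image of its restriction to the complement of $[0,z+\epsilon\one]$. As $G$ has uniform margins, the masses $\lambda$ of $\nu_{\rm s}$ and $\lambda'$ of $\nu_{\rm b}$ satisfy
\begin{equation}\label{masses}
\lambda\ge\Lambda(G[z]-d\epsilon),\qquad\lambda'\ge\Lambda(1-G[z]-d\epsilon).
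\end{equation}
We have $\Lambda F_\pm=\nu_{\rm s}+\nu_{\rm b}+\nu_{\rm r}+\rho\pm\mu$ with a common nonnegative remainder $\nu_{\rm r}$.

Apply Lemma \ref{lem:one} with $\nu_0=\nu_{\rm s}+\nu_{\rm b}+\nu_{\rm r}$, and drop the convolution factor $\CP(\nu_{\rm r})$. Next write $\CP(\nu_{\rm b})=e^{-\lambda'}\delta_0+\nu_{\rm b}*V$, where $V=e^{-\lambda'}\sum_{k\ge1}\nu_{\rm b}^{*(k-1)}/k!$ has mass at most one. With $S_\sigma=\CP(\nu_{\rm s})$, subadditivity gives
\begin{equation}\label{split}
H^2(P_{\Lambda,F_+},P_{\Lambda,F_-})\le2\Lambda\Bigl\{e^{-\lambda'}H^2\bigl(S_\sigma*(\rho+\mu),S_\sigma*(\rho-\mu)\bigr)+2\|\nu_{\rm b}*\mu\|_{TV}\Bigr\}.
\end{equation}

\step{2} We show that $\|\nu_{\rm b}*\mu\|_{TV}\to0$ as $L\to\infty$, uniformly in $\sigma$. Write $\nu_{\rm b}=\sum_j\nu_j$, where $\nu_j$ is the image of the restriction of $\Lambda G$ to
\[
\{v:v_j>z_j+\epsilon,\ v_i\le z_i+\epsilon\text{ for }i<j\}.
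\]
Let $g_j\in L^1(\R^d)$ be the density of this restriction. On this set $\Phi_j$ is affine with slope $L$, so
\[
\|\nu_j*\delta_{ye_j}-\nu_j\|_{TV}\le\|g_j(\cdot-ye_j/L)-g_j\|_{L^1},\qquad y\in\R.
\]
If $\nu_j\ne0$, then $z_j+\epsilon<1$ and thus $\int h_j=0$. So $\mu$ is a product measure whose $j$th factor has total mass zero and is carried by $[0,2N+2]$. Consequently,
\[
\|\nu_j*\mu\|_{TV}\le\|\mu\|_{TV}\sup_{0\le y\le2N+2}\|g_j(\cdot-ye_j/L)-g_j\|_{L^1}.
\]
This tends to zero because translation is continuous in $L^1$.

\step{3} The measure $\nu_{\rm s}$ is carried by the ball of radius $\sigma\sqrt d$ around $e_1$. Put $S_0=\sum_k\pi^\lambda_k\delta_{ke_1}$. Conditioning on the number of jumps and using continuity of translation again, we see that $S_\sigma*(\rho\pm\mu)\to S_0*(\rho\pm\mu)$ in total variation as $\sigma\to0$.

On the unit cube $(k+N+1,k+N+2)\times(1,2)^{d-1}$, the measure $S_0*\rho$ has density $\frac\beta{2W}(\pi^\lambda*p)_k$. The density of $S_0*\mu$ has modulus $\frac{\theta\beta}{4W}|(\pi^\lambda*a)_k|$ there. Both measures vanish outside these cubes. For $|y|\le x$ we have $(\sqrt{x+y}-\sqrt{x-y})^2\le2y^2/x$. Hence Lemma \ref{lem:seq} yields
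\[
H^2\bigl(S_0*(\rho+\mu),S_0*(\rho-\mu)\bigr)\le\frac{\theta^2\beta}{4W}\sum_k\frac{(\pi^\lambda*a)_k^2}{(\pi^\lambda*p)_k}\le\frac{135}2\,\theta^2\Lambda^2\eta^{-2}e^{-4\lambda(1-\eta^2)}.
\]
By \eqref{masses},
\[
\lambda'+4\lambda(1-\eta^2)\ge\Lambda\bigl(1+3G[z]-5d\epsilon-4\eta^2\bigr).
\]
Insert both bounds into \eqref{split}. Since $135<12^2$, the claim holds for small $\sigma$ and large $L$.
\end{proof}

Suppose that $h_j(v)=\operatorname{sign}(z_j-v)$ on $(z_j-\epsilon,z_j+\epsilon)$ for all $j\ge2$. We call this the \emph{balanced choice}. Then all $d\ge2$ factors of $h$ have integral zero. So $G_\pm$ are copulas, and $F_\pm$ have identical margins. By \eqref{h1},
\begin{equation}\label{balanced}
C_{F_+}(z)-C_{F_-}(z)\ge\frac{\theta b\epsilon^d\eta}{4\pi}.
\end{equation}

\subsection{Known and unknown margins}

\begin{theorem}\label{thm:low}
Let $C_0$ be any copula, $J\subseteq\{1,\dots,d\}$, $0<\epsilon\le1/4$ and $u\in[2\epsilon,1-2\epsilon]^d$. Put $\kappa=\kappa_J(C_0,u)$. For all $\Lambda\ge1$ and $n\ge1$ there are $F_+,F_-\in\cF$ with the following properties.
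\begin{itemize}
\item[(i)] Their $j$th margins coincide for $j\notin J$, and $\|C_{F_\pm}-C_0\|_\infty\le4\epsilon$.
\item[(ii)] Each has a density that is the sum of a nonnegative function in $C_c^\infty((0,\infty)^d)$ and a positive multiple of $e^{-x_1-\dots-x_d}$.
\item[(iii)] Every estimator $T$ satisfies
\[
\max_\pm P_{\Lambda,F_\pm}^{\otimes n}\left(|T-C_{F_\pm}(u)|\ge\frac{\epsilon^{2d+3}}{1000}\min\Bigl\{1,\frac{e^{(\kappa-9d\epsilon)\Lambda/2}}{\Lambda^{3/2}\sqrt n}\Bigr\}\right)\ge\frac14.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Spreading the mass of $C_0$ uniformly over the cells of a fine regular grid gives an absolutely continuous copula within $\epsilon$ of $C_0$. Let $G$ be its mixture with the independence copula, the latter having weight $\epsilon$. Then $\|G-C_0\|_\infty\le2\epsilon$, and the density of $G$ is at least $b=\epsilon$ on the whole unit cube. We apply Proposition \ref{prop:hide} with
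\[
\eta=\epsilon,\qquad\theta=\min\Bigl\{1,\frac{\epsilon\,e^{(\kappa-9d\epsilon)\Lambda/2}}{24\,\Lambda^{3/2}\sqrt n}\Bigr\}.
\]
The first two steps choose $z$ and $h_2,\dots,h_d$ so that
\begin{equation}\label{goals}
1+3G[z]-5d\epsilon-4\eta^2\ge\kappa-9d\epsilon,\qquad|C_{F_+}(u)-C_{F_-}(u)|\ge\frac{\theta\epsilon^{2d+2}}{4\pi}.
\end{equation}
The third step smooths the two laws. Note that $4\eta^2\le\epsilon$.

\step{1} Let $J=\emptyset$. Take $z=u$ and the balanced choice. Then all margins coincide. Since $G[u]\ge C_0(u)-2\epsilon$ and $5d+7\le9d$, the first part of \eqref{goals} holds. The second part follows from \eqref{balanced}.

\step{2} Let $J\ne\emptyset$. After a permutation of the coordinates, $1\in J$ and $\kappa=1+3u_1$. Take
\[
z=(u_1,1-\epsilon,\dots,1-\epsilon),\qquad h_j=1_{(1-2\epsilon,1)}\quad(j\ge2).
\]
Then $G[z]\ge u_1-(d-1)\epsilon$, which gives the first part of \eqref{goals}. Because $\int h_1=0$, the margins $2,\dots,d$ of $G_\pm$ are uniform. The first marginal distribution functions are
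\[
M_\pm(v)=v\pm\frac{\theta b}2(2\epsilon)^{d-1}\int_0^vh_1.
\]
Their slopes lie in $[\frac12,\frac32]$. By \eqref{h1},
\[
M_+(u_1)-u_1=u_1-M_-(u_1)\ge\frac{\theta b\epsilon^d\eta}{4\pi}.
\]
The quantiles $v_\pm=M_\pm^{-1}(u_1)$ therefore satisfy $v_--v_+\ge\theta b\epsilon^d\eta/(4\pi)$. The function $h$ vanishes where its second argument is at most $u_2$. Hence $C_{F_\pm}(u)=G[(v_\pm,u_2,\dots,u_d)]$, and
\[
C_{F_-}(u)-C_{F_+}(u)\ge b\,(v_--v_+)\,u_2\cdots u_d\ge\frac{\theta\epsilon^{2d+2}}{4\pi}.
\]

\step{3} In both cases $\|G_\pm-G\|_\infty\le\epsilon/2$, and at most one margin differs from that of $G$. So \eqref{transfer} gives $\|C_{F_\pm}-C_0\|_\infty\le3\epsilon$. Proposition \ref{prop:hide}, \eqref{goals} and the choice of $\theta$ give $nH^2(P_{\Lambda,F_+},P_{\Lambda,F_-})<1/4$.

Let $k_s$ be a smooth probability density with compact support in $(0,s)^d$. Replace $F_\pm$ by
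\[
(1-s)\,F_\pm*k_s+s\,\mathrm{Exp}(1)^{\otimes d}.
\]
These laws satisfy (ii), and equal margins stay equal. As $s\to0$, they converge to $F_\pm$ in total variation. By \eqref{forward} the increment laws converge in total variation, and by \eqref{transfer} the copulas converge uniformly. For small $s$ we thus have (i) and $nH^2\le1/4$, and the copulas differ at $u$ by at least $\theta\epsilon^{2d+2}/13$. Now \eqref{lecam} gives (iii), because $24\cdot26<1000$.
\end{proof}

\begin{rem}
For $d=2$, property (ii) implies Assumptions 4.1 of \cite{Pal}. All moments are finite. The marginal densities are continuous, positive, bounded, and bounded away from zero on $(0,1]$. The Fourier transform of $(x_1^4+x_2^4)F_\pm$ is a Schwartz function plus a linear combination of products $(1-i\omega_1)^{-k}(1-i\omega_2)^{-l}$ with $k,l\ge1$. It is therefore $O((1+|\omega_1|)^{-1}(1+|\omega_2|)^{-1})$, as required there.
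\end{rem}

\section{The thresholds and the L\'evy copula}\label{sec:thr}

Fix $J$, a copula $C_0$ and a point $u\in(0,1)^d$, and write $\kappa=\kappa_J(C_0,u)$. Define the local and the global minimax risk by
\begin{align*}
R_n(\Lambda,r)&=\inf_T\ \sup_{F\in\cF:\,\|C_F-C_0\|_\infty\le r}\E\,|T-C_F(u)|,\\
R_n^*(\Lambda)&=\inf_T\ \sup_{F\in\cF}\E\,\|T-C_F\|_\infty.
\end{align*}
The estimators may use $\Lambda$, $\alpha$ and the margins $F_j$ with $j\notin J$. Since $\widehat C_n$ uses neither $\Lambda$ nor $\alpha$, the next corollary also holds when these two are unknown.

\begin{cor}\label{cor:risk}
\begin{itemize}
\item[(i)] For all $n\ge1$ and $\Lambda\ge1$,
\[
c\,\Lambda^{-2d-5}\le\frac{R_n^*(\Lambda)}{\min\{1,e^{2\Lambda}n^{-1/2}\}}\le A\Lambda^2.
\]
If moreover $u\in[\frac1{2\Lambda},1-\frac1{2\Lambda}]^d$, then
\[
c\,\Lambda^{-2d-5}\le\frac{R_n(\Lambda,1/\Lambda)}{\min\{1,e^{\kappa\Lambda/2}n^{-1/2}\}}\le A\Lambda^2.
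\]
\item[(ii)] Let $\Lambda_n\to\infty$ and $\log n/\Lambda_n\to\tau\in[0,\infty]$. If $\tau>\kappa$, then $R_n(\Lambda_n,r)\to0$ for all sufficiently small $r>0$. If $\tau<\kappa$, then $\liminf_nR_n(\Lambda_n,r)>0$ for every $r>0$. Likewise, $R_n^*(\Lambda_n)\to0$ if $\tau>4$, and $\liminf_nR_n^*(\Lambda_n)>0$ if $\tau<4$.
\end{itemize}
\end{cor}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:up}. Indeed, the loss of $\widehat C_n$ is at most one, $\kappa_J\le4$ everywhere, and $\kappa_J(C_F,u)\le\kappa+3r$ if $\|C_F-C_0\|_\infty\le r$.

The local lower bounds follow from Theorem \ref{thm:low}. For (i), take $\epsilon=1/(4\Lambda)$. For (ii), take a fixed $\epsilon\le\min\{r,1\}/4$ with $u\in[2\epsilon,1-2\epsilon]^d$ and $9d\epsilon<\kappa-\tau$. The minimum in Theorem \ref{thm:low} (iii) then equals one for large $n$.

For the global lower bounds, use the point $(1-2\epsilon)\one$, where the exponent \eqref{kappa} is at least $4-6d\epsilon$. Take $\epsilon=1/(4\Lambda)$ in (i), and a fixed $\epsilon<(4-\tau)/(15d)$ in (ii).
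\end{proof}

By \eqref{levycop}, a fixed argument of the L\'evy copula corresponds to a point $u$ at distance of order $1/\Lambda$ from the corner $\one$. This leads to the largest exponent.

\begin{cor}\label{cor:levy}
Let $d=2$ and fix $x,y>0$.
\begin{itemize}
\item[(i)] Let $\Lambda_n\to\infty$ be known and $\log n/\Lambda_n\to\tau$. The minimax absolute risk for $\mathfrak C(x,y)$ over $F\in\cF$ tends to zero if $\tau>4$. It stays bounded away from zero if $\tau<4$. Both statements hold for every $J$.
\item[(ii)] For every $n$ there are two driftless subordinators of infinite activity, with identical atomless marginal L\'evy measures, for which the following holds. Under one of the two, any given estimator misses $\mathfrak C(x,y)$ by at least $(x\wedge y)^2/(32\pi(x+y))$ with probability at least $1/4$.
\end{itemize}
\end{cor}

\begin{proof}
Inserting $\widehat C_n$ into \eqref{levycop} gives risk at most $A\Lambda^3e^{2\Lambda}n^{-1/2}$ for large $\Lambda$. This proves the first claim.

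For the lower bounds, let $\Lambda\ge1$ be so large that $s=2(x+y)/\Lambda<1$. Let $G$ be the copula with density $1/(1-s)$ on $(0,1-s)^2$ and density $1/s$ on $(1-s,1)^2$. Apply Proposition \ref{prop:hide} with the balanced choice and
\[
z=(1-x/\Lambda,\,1-y/\Lambda),\qquad\epsilon=(x\wedge y)/\Lambda,\qquad b=1/s,\qquad\theta=1.
\]
Since $G[z]\ge1-(x+y)/\Lambda$, we obtain
\[
H^2(P_{\Lambda,F_+},P_{\Lambda,F_-})\le144\,\Lambda^3\eta^{-2}e^{8(x+y)}e^{-4(1-\eta^2)\Lambda}.
\]
By \eqref{levycop} and \eqref{balanced}, the two L\'evy copulas differ at $(x,y)$ by at least $\eta(x\wedge y)^2/(8\pi(x+y))$. If $\tau<4$, fix $\eta$ with $4(1-\eta^2)>\tau$. Then $nH^2\to0$, and \eqref{lecam} completes the proof of (i).

For (ii), take $\eta=1/2$ and $\Lambda$ so large that $nH^2\le1/4$. Add to both L\'evy measures the same infinite, absolutely continuous measure on $(0,1)^2$ with finite first moment. This convolves both increment laws with the same distribution, so $H$ does not increase. The marginal tail integrals take the values $x$ and $y$ at $\Phi_1(z_1)$ and $\Phi_2(z_2)$. These points exceed one, so $\mathfrak C(x,y)$ is unchanged. Now apply \eqref{lecam}.
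\end{proof}

\section*{Appendix}

We first recall a maximal inequality, van der Vaart \cite[Lemma 19.36]{Vaa}. Let $\mathcal G$ be a class of measurable functions with $|g|\le1$ and $\int g^2\,dP<\delta^2$. Let $N_{[\,]}(\varepsilon)$ be its bracketing numbers in $L^2(P)$, and put $I=\int_0^\delta\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon$. Then, up to a universal constant,
\[
\E^*\sup_{g\in\mathcal G}\Bigl|\int g\,d(P_n-P)\Bigr|\lesssim\frac I{\sqrt n}+\frac{I^2}{\delta^2n}.
\]
The suprema below are measurable by right continuity.

\begin{proof}[Proof of Lemma \ref{lem:emp}]
Cut each axis into at most $1+d/\varepsilon^2$ intervals whose interiors have marginal probability at most $\varepsilon^2/d$. This shows $N_{[\,]}(\varepsilon)\le(1+d/\varepsilon^2)^d$ for the indicators of the boxes $[0,t]$.

Every box has probability at least $e^{-\Lambda}$. So the sets
\[
\mathcal T_k=\{t:e^{-k-1}<P[t]\le e^{-k}\},\qquad0\le k\le\Lambda,
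\]
cover $[0,\infty]^d$. On $\mathcal T_k$ take $\delta^2=2e^{-k}$, so that $I\le Ae^{-k/2}\sqrt{1+k}$. Using $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$, we get
\[
\E\sup_{t\in\mathcal T_k}\bigl|\sqrt{P_n[t]}-\sqrt{P[t]}\bigr|\le A\Bigl(\sqrt{\frac{1+k}n}+\frac{(1+k)e^{k/2}}n\Bigr).
\]
The sum over $k$ is at most $A(1+\Lambda)^{3/2}n^{-1/2}+A(1+\Lambda)e^{\Lambda/2}n^{-1}$. The claim follows from $n\ge e^\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
For a sequence $w$, write $\widehat w(\omega)=\sum_kw_ke^{ik\omega}$. Put $m=\lceil12\Lambda/\eta^2\rceil$ and $N=2m+1$, so that $N\le27\Lambda/\eta^2$.

\step{1} Define
\[
\phi_k=\frac\eta{2\pi}\Bigl(\frac{\sin(\eta k/2)}{\eta k/2}\Bigr)^2,\qquad\psi_k=\binom{2m}{m+k}\Big/\binom{2m}m,\qquad w_k=\phi_k\psi_k,
\]
with $\phi_0=\eta/(2\pi)$. On $[-\pi,\pi]$ we have
\[
\widehat\phi(\omega)=(1-|\omega|/\eta)_+,\qquad0\le\widehat\psi(\omega)=4^m\binom{2m}m^{-1}\cos^{2m}(\omega/2)\le2\sqrt m\,e^{-m\omega^2/4}.
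\]
The sequence $w$ is even, nonnegative and supported in $[-m,m]$. Moreover $w_0=\eta/(2\pi)$ and $\sum_kw_k\le\widehat\phi(0)=1$.

The function $\widehat w$ is $(2\pi)^{-1}$ times the periodic convolution of $\widehat\phi$ and $\widehat\psi$. For $2\eta\le|\omega|\le\pi$ and with $y=m\eta^2\ge12\Lambda$, this gives
\begin{equation}\label{stop}
0\le\widehat w(\omega)\le\frac{\sqrt y}\pi\,e^{-y/4}\le e^{-y/6}\le e^{-2\Lambda}.
\end{equation}

\step{2} Put $a_k=(-1)^kw_k-(-1)^{k-1}w_{k-1}$. This sequence is supported in $[-m,m+1]$. Its partial sums are $(-1)^kw_k$, and $|a_k|=w_k+w_{k-1}$. So the four elementary properties hold.

Further, $|\widehat a(\omega)|\le2|\widehat w(\omega-\pi)|\le2$ and $|\widehat{\pi^\lambda}(\omega)|=e^{-\lambda(1-\cos\omega)}$. If $|\omega-\pi|\le2\eta$, then $1-\cos\omega\ge2(1-\eta^2)$. For all other $\omega\in[0,2\pi]$ we use \eqref{stop}. In both cases $|\widehat{\pi^\lambda}(\omega)\,\widehat a(\omega)|\le2e^{-2\lambda(1-\eta^2)}$, and Parseval's identity gives
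\[
\sum_k(\pi^\lambda*a)_k^2\le4e^{-4\lambda(1-\eta^2)}.
\]

\step{3} By Chernoff's bound, $\sum_{i>m}\pi_i^\lambda\le e^{\lambda(e-1)-m}\le e^{-10\Lambda}$. We split the sum in the lemma into three ranges.
\begin{itemize}
\item For $k<-m$ the numerators vanish.
\item For $-m\le k\le N$ we have $(\pi^\lambda*p)_k\ge N^{-1}\sum_{i\le m}\pi_i^\lambda\ge1/(2N)$. These terms contribute at most $8Ne^{-4\lambda(1-\eta^2)}$.
\item For $k>N$, each term is at most $(\pi^\lambda*|a|)_k$, because $|a|\le p$. These terms contribute at most $2\sum_{i>m}\pi_i^\lambda\le2e^{-10\Lambda}$.
\end{itemize}
The total is at most $10Ne^{-4\lambda(1-\eta^2)}$, which proves the lemma.
\end{proof}

\end{document}
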